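# A reflection argument and a centroid approach to a quasiconvex optimality condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Thach–Kojima optimality condition for an upper semicontinuous, essentially quasiconvex function $f$ on a convex set $D\subseteq R^n$, under their assumption $f(0)<\inf_D f<\sup f$. The multiplier is written down as a normalized centroid and verified by one reflection. No separation, projection or extension theorem is used. The equivalent variational inequality follows without a minimax theorem.

**Key Words.** Essential quasiconvexity, quasisubdifferential, optimality condition, centroid, reflection.

## 1 Introduction

Multiplier rules link optimization with complementarity problems and variational inequalities. For a quasiconvex objective the usual rule does not characterize the minimizers, since the gradient may vanish at a point that is not optimal. Thach and Kojima [9] overcame this with a quasisubdifferential. Their main result, Theorem 3.1 of [9], is a necessary and sufficient condition of Karush-Kuhn-Tucker type for upper semicontinuous (usc), essentially quasiconvex objectives. An analogous condition for the Greenberg-Pierskalla subdifferential is given by Suzuki and Kuroiwa [6]. The proof in [9] takes sufficiency from Thach [8] and necessity from the separation theorem. The difficulty lies in the latter, because the condition itself includes the separation of two touching convex sets.

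In this paper we replace the existence argument by a formula. Take the cone generated by the differences between the feasible points and the points that are better than a given optimal point. The centroid of the part of this cone in the unit ball, suitably scaled, is a multiplier. To check this one only has to compare each point of the ball with its mirror image.

Section 2 contains the reflection argument. Section 3 proves the optimality condition and the variational inequality, which are Theorems 3.1 and 3.2 of [9]. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 An open convex cone and its centroid

By a convex cone we mean a set closed under addition and under multiplication by positive numbers. Let $B$ be the open unit ball of $R^n$. For an open convex cone $C$ put

$$w(C)=\int_{C\cap B}p\,dp .$$

For nonempty $C$, this is the centroid of $C\cap B$ multiplied by its volume.

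**Lemma 2.1.** *If $C\subseteq R^n$ is an open convex cone and $0\notin C$, then $\langle w(C),c\rangle>0$ for every $c\in C$.*

**Proof.** We may assume $\|c\|=1$. Let $\chi$ be the function equal to $1$ on $C$ and $0$ elsewhere, and let $p'=p-2\langle c,p\rangle c$ be the mirror image of $p$ in the hyperplane $c^\perp$. The reflection preserves $B$ and volume, and reverses the sign of $\langle c,p\rangle$. Hence

$$2\langle w(C),c\rangle=\int_B\langle c,p\rangle\,\big(\chi(p)-\chi(p')\big)\,dp. \tag{1}$$

The integrand is never negative. Indeed, if $\langle c,p\rangle>0$, then $p$ is $p'$ plus a positive multiple of $c$, so $p'\in C$ implies $p\in C$. If $\langle c,p\rangle<0$, the same holds with $p$ and $p'$ exchanged.

For $p$ near $c/2$, both $p$ and $-p'$ are near $c/2$ and so lie in $C$. Then $p'\notin C$, since otherwise $0=p'+(-p')\in C$. Thus the integrand is positive near $c/2$, and so is the integral. $\square$

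The last step of this proof and the inequality before it use only the cone axioms and openness. In particular, $C$ is not assumed to lie in a half-space.

The statement of the lemma has close predecessors, and we do not claim it as new. Basit, Hoehner, Lángi and Ledford [1] show that a convex disk on the two-dimensional sphere lies in the open hemisphere centered at its centroid. (Their convex sets lie in some open hemisphere by definition.) A related fact, that the mean projection of a standard Gaussian vector onto a closed convex cone lies in the dual cone, is used in [3]. Comparing a set with its mirror image is the familiar device of two-point symmetrization, and a similar comparison for Gaussian integrals over cones occurs in Pastore [5]. Here the argument serves to make the separation theorem unnecessary.

## 3 A generalized Karush-Kuhn-Tucker condition with an explicit multiplier

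Let $f:R^n\to R\cup\{\pm\infty\}$, and put

$$\operatorname{dom}f=\{z:f(z)<\sup f\},\qquad S(x)=\{z:f(z)<f(x)\}.$$

The set $S(x)$ is convex when $f$ is quasiconvex, and open when $f$ is usc. The next two definitions are those of [9].

**Definition 3.1.** A quasiconvex function $f$ is *essentially quasiconvex* if each local minimizer of $f$ on $\operatorname{dom}f$ is a global minimizer.

**Definition 3.2.** The set $\partial^Hf(x)$ of *quasisubdifferentials* of $f$ at $x$ consists of the vectors $v$ such that $\langle v,x\rangle=1$ and $f(y)\ge f(x)$ whenever $\langle v,y\rangle\ge1$. Equivalently,

$$\partial^Hf(x)=\{v:\ \langle v,x\rangle=1,\ \ \langle v,z\rangle<1\ \ \forall z\in S(x)\}. \tag{2}$$

We study the program

$$\min\{f(y):y\in D\}, \tag{3}$$

where $D\subseteq R^n$ is convex and

$$f(0)<\inf_{D} f<\sup_{R^n} f. \tag{4}$$

In [9] the set $D$ is also closed and the infimum is written as a minimum. We need neither restriction. For $x\in D$ put

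$$N(x,D)=\{u:\langle u,y-x\rangle\le0\ \ \forall y\in D\},$$

$$C(x)=\{t(y-z):\ t>0,\ y\in D,\ z\in S(x)\}.$$

**Theorem 3.1.** *Let $f$ be usc and essentially quasiconvex, let $D$ be convex, and assume (4). Then $x\in D$ solves (3) if and only if*

$$0\in\partial^Hf(x)+N(x,D). \tag{5}$$

*Moreover, if $x$ solves (3) and $w=w(C(x))$, then $\langle w,x\rangle>0$ and*

$$v=\frac{w}{\langle w,x\rangle}\ \in\ \partial^Hf(x)\cap\big(-N(x,D)\big). \tag{6}$$

**Proof.** Suppose that (5) holds, and take $v\in\partial^Hf(x)$ with $-v\in N(x,D)$. Every $y\in D$ satisfies $\langle v,y\rangle\ge\langle v,x\rangle=1$, hence $f(y)\ge f(x)$.

Conversely, let $x$ solve (3). The set $S(x)$ is open and convex, contains $0$ by (4), and does not meet $D$. So $D-S(x)$ is open, convex and does not contain $0$. Its positive multiples therefore form an open convex cone $C(x)$ with $0\notin C(x)$. By Lemma 2.1,

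$$\langle w,z\rangle<\langle w,y\rangle\qquad\forall z\in S(x),\ \forall y\in D. \tag{7}$$

We use (7) three times.

(a) Take $z=0$ and $y=x$. Then $\langle w,x\rangle>0$, so $v$ is well defined and $\langle v,x\rangle=1$.

(b) Take $y=x$. Then $\langle v,z\rangle<1$ on $S(x)$, so $v\in\partial^Hf(x)$ by (2).

(c) By (4), $x$ lies in $\operatorname{dom}f$ and is not a global minimizer of $f$. Hence it is not a local minimizer on $\operatorname{dom}f$, and we can let $z\to x$ within $S(x)$. This gives $\langle v,x\rangle\le\langle v,y\rangle$ for all $y\in D$, that is, $-v\in N(x,D)$. $\square$

If $x\in D$ is not optimal, then the open set $D-S(x)$ contains $0$, so $C(x)=R^n$ and $w=0$. Under the assumptions of the theorem, $x$ is therefore optimal exactly when $w\neq0$.

**Example 3.1.** Let $f(y)=(\max\{0,y_1,y_2\}-1)^3$ on $R^2$ and $x=(1,1)$. The function is continuous and essentially quasiconvex, $\nabla f(x)=0$, and $S(x)=\{z:z_1<1,\ z_2<1\}$.

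For $D=\{y:y_1\ge1/2\}$ we have $C(x)=R^2$ and $w=0$, so the stationary point $x$ is not optimal.

For $D=\{y:y_1\ge1,\ y_1+y_2\ge2\}$, the cone $C(x)$ is the open sector between the angles $-\pi/4$ and $\pi/2$. By symmetry $w$ points along the bisector, at the angle $\pi/8$. So $x$ is optimal, and (6) gives $v=(1/\sqrt2,\ 1-1/\sqrt2)$.

We turn to the variational inequality.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the set $\partial^Hf(x)$ is nonempty and compact for every $x\in D$. A point $x\in D$ solves (3) if and only if*

$$\min_{u\in\partial^Hf(x)}\langle u,x-y\rangle\le0\qquad\forall y\in D. \tag{8}$$

**Proof.** The derivation of (7), (a) and (b) used only that $S(x)$ is open and convex, contains $0$, and misses the convex set $D\ni x$. With $\{x\}$ in place of $D$, it shows that $\partial^Hf(x)\ne\emptyset$.

A nonzero linear function has no maximum on an open set, so "$<1$" may be replaced by "$\le1$" in (2). Thus $\partial^Hf(x)$ is closed. It is bounded because $S(x)$ contains a ball around $0$. Hence the minimum in (8) is attained.

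If $x$ solves (3), then $u=v$ from (6) gives (8). If (8) holds, then for each $y\in D$ some $u\in\partial^Hf(x)$ satisfies $\langle u,y\rangle\ge\langle u,x\rangle=1$, and so $f(y)\ge f(x)$. $\square$

## 4 A comparison with the separation approach

If the separation theorem is granted, the necessity proof in [9] takes only a few lines, and steps (a)–(c) are essentially those lines. But granting it assumes the substance of the result.

To see this, let $S$ be an open convex set containing $0$. Let $D$ be a convex set that is disjoint from $S$ and contains a boundary point $x$ of $S$. The gauge $f(z)=\inf\{t>0:z\in tS\}$ is finite and convex, satisfies (4), and has $S(x)=S$. The point $x$ solves (3), and (5) says that some $v$ satisfies

$$\langle v,z\rangle<1\le\langle v,y\rangle\qquad\forall z\in S,\ \forall y\in D.$$

So Theorem 3.1 contains the separation of $S$ and $D$, and for $D=\{x\}$ the supporting hyperplane theorem. Complete proofs should therefore be compared by how they reach (7). The earlier routes known to us are the following.

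(i) *Projection* (see, e.g., Ref. [2]). One proves that nearest points exist and satisfy a variational inequality. Since the sets touch, one then approaches the point of contact from outside the closure and extracts a convergent subsequence of unit normals. For an open cone $C$, one may instead project a point of $-C$ onto the closure of $C$. This avoids the subsequence, but it still needs the two facts about nearest points, a check that the point is outside the closure, and a further step to make the inequality strict.

(ii) *Extension* (see, e.g., Ref. [4], Theorem 4.35). One introduces a gauge, proves that it is sublinear, and applies the Hahn-Banach theorem. In $R^n$ the latter is an induction that extends a linear function one dimension at a time.

(iii) *Enlargement* (Ref. [7]). One passes to a cone, enlarges it as far as possible, and shows that the result is a half-space.

The passage to a cone is standard, and our proof shares it with (iii). The rest of each route is replaced by the single identity (1), which gives the vector and the strict inequality together. No auxiliary extremal problem, subsequence, induction or maximal object occurs. What we use instead is that the integral is invariant under a reflection, and that a nonnegative integrand which is positive on a ball has a positive integral.

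For the variational inequality, Ref. [9] interchanges a minimum and a supremum. The proof of Theorem 3.2 avoids this by deducing optimality directly from (8).

## 5 Conclusions

For a usc, essentially quasiconvex function on a convex subset of $R^n$, under assumption (4), the Thach–Kojima condition follows from one reflection and three substitutions. The proof also supplies the explicit multiplier (6) and yields the variational inequality directly.

The argument uses volume, so it is finite-dimensional, as is the theorem of [9]. Formula (6) involves an $n$-dimensional integral, and we do not claim that it is an efficient way to compute quasisubdifferentials.
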